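# Optimal uniform rates for capped local likelihood fitting of time series regression under arbitrarily slow strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local polynomial likelihood fitting when the response, possibly discrete, follows an exponential family given the current covariate and the whole past. The $d$-dimensional covariates are stationary. Near the compact set of interest, their density is bounded above and away from zero, and their pair densities are uniformly bounded. If they are α-mixing, however slowly, and $nh^d$ grows at least like a power of $n$, the almost sure uniform error for an $s$-Hölder function is $O(\{\log n/(nh^d)\}^{1/2}+h^s)$. Under β-mixing, again with no rate, $nh^d/\log n\to\infty$ is enough. For $d=1$ these statements hold for the ordinary estimator. For $d\ge2$ they hold once the number of observations used from each small cell is capped. Without the cap, the critical polynomial mixing exponent for local linear fitting at the optimal bandwidth is $d/4$ when $d\ge2$.

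**AMS 2000 subject classifications:** Primary 62M10, 62G08; secondary 60F15, 62G20.

**Keywords and phrases:** Uniform consistency, Discrete-valued time series, Exponential family, Local likelihood, α-mixing, Grothendieck's theorem.

## 1. INTRODUCTION

Local likelihood is a standard way to estimate how a count or a binary outcome depends on covariates when no parametric form is available (Tibshirani and Hastie [19], Fan, Farmen and Gijbels [8]). Forecasting and semiparametric modelling call for error bounds that are uniform in the covariate. For time series, such bounds are usually proved by assuming that the mixing coefficients decay fast enough.

Peng and Lu [15] studied local linear likelihood fitting in a conditional exponential family under polynomial β-mixing. They stated uniform consistency in probability with the rate $(nh^d)^{-1/2}+h^2$, and conjectured that consistency persists under α-mixing. At the usual bandwidth their conditions require a mixing exponent above $(d+4)/2$. Under α-mixing, Hansen [9] obtained uniform rates for kernel averages, and Kong, Linton and Xia [11] did so for local polynomial M-estimators. Both allow errors that are not martingale differences, and both need a sufficiently large polynomial exponent.

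With martingale difference errors, Chen and Christensen [3] obtained optimal uniform rates for series estimators, and Delattre and Gaïffas [6] obtained pointwise rates for kernel estimators. Their deterministic rates still require quantitative β-mixing. The closest result we know that needs no mixing rate is Theorem 3.1 of Wang and Chan [20]. It gives a uniform rate in probability for the Nadaraya–Watson estimator, with smoothness at most one, when the scalar covariate is a regular Harris recurrent Markov chain. Other work replaces mixing by conditions on the conditional densities given the past (Delecroix and Rosa [7]), or reweights by spacings and expresses the error through the largest gap in the design (Linke et al. [12]).

We show that neither a mixing rate nor a Markov structure is needed, provided that the exponential family describes the response given the whole past and that the covariates satisfy the usual bounds on marginal and pair densities. If the covariates are α-mixing and $nh^d\ge n^\gamma$ for some $\gamma>0$, local likelihood attains the independent-data rate almost surely. The bound is uniform in location and bandwidth and holds for every Hölder smoothness. For $d\ge2$ the statement concerns a capped estimator, which ignores surplus observations in overcrowded cells.

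For the ordinary estimator in any dimension, it suffices that $\alpha(j)=O(j^{-b})$ with $\gamma(b+1)>1$. This confirms the conjecture of [15] for this model, under a weaker decay condition than the one used there. We show that the threshold is sharp for local linear fitting at the optimal bandwidth when $d\ge2$. We also show that the rate stated in [15] lacks a necessary logarithm.

A well-specified regression mainly needs a lower bound on its design. This principle comes from Mendelson [13] and, for dependent data, from Simchowitz et al. [17] and Ziemann and Tu [22]. Our main step proves such a bound on all shrinking cells at once, with no mixing rate. For fixed function classes under β-mixing, rate-free uniform laws go back to Nobel and Dembo [14]. To reach α-mixing we use Grothendieck's theorem, which Dehling and Philipp [4] applied to covariances of Hilbert space valued variables. We combine it with a bisection argument of the kind used for ρ-mixing by Ibragimov [10].

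Section 2 describes the model and the estimator. Section 3 contains the assumptions, theorems and proofs. Section 4 gives examples that mark the limits of the results, and Section 5 concludes.

## 2. TIME SERIES LOCAL POLYNOMIAL MODEL

Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary in $\mathbb R^d$, and put $\mathcal F_i^j=\sigma(X_t:i\le t\le j)$.

**Definition 2.1.** *For $q\ge1$ let*
$$
\alpha(q)=\sup_{F\in\mathcal F_{-\infty}^0,\;G\in\mathcal F_q^\infty}|P(F\cap G)-P(F)P(G)|,\qquad
\beta(q)=E\sup_{G\in\mathcal F_q^\infty}|P(G\mid\mathcal F_{-\infty}^0)-P(G)|.
$$
*The process is α-mixing if $\alpha(q)\to0$, and β-mixing if $\beta(q)\to0$.*

We use three standard facts: β-mixing implies α-mixing; α-mixing implies ergodicity; and $|\operatorname{Cov}(U,V)|\le4\alpha(q)\|U\|_\infty\|V\|_\infty$ when $U$ is $\mathcal F_{-\infty}^0$-measurable and $V$ is $\mathcal F_q^\infty$-measurable. See Bradley [2] for background.

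Consider a nondegenerate exponential family with densities $\exp\{y\vartheta-\phi(\vartheta)\}$ relative to a fixed measure, where $\vartheta$ ranges over an open interval $\Theta$. Thus $\phi$ is smooth and $\phi''>0$. With $\mathcal G_t=\sigma(X_1,\dots,X_t,Y_1,\dots,Y_{t-1})$, the model is
$$
Y_t\mid\mathcal G_t\ \text{ follows this family with parameter }\ \vartheta=f(X_t). \tag{1}
$$
Later covariates may depend on earlier responses. Write $\varepsilon_t=Y_t-\phi'(f(X_t))$.

Fix a degree $p\ge0$, and let $z(u)=(u^\nu/\nu!)_{|\nu|\le p}\in\mathbb R^{d_p}$, where $\nu$ is a multi-index. For a location $x$ and bandwidth $h$ put $u_t=(X_t-x)/h$ and $z_t=z(u_t)$. Let $K$ be a kernel that is positive on $[-a,a]^d$, and set $\kappa=a/\{4d(p+1)^2\}$. Let $\ell=\ell(h)$ be the largest integer power of 2 not exceeding $\kappa h$. The half-open dyadic cubes of side $\ell$ are called *cells*.

Fix a cap $\Lambda\in(0,\infty]$. Set $w_t=1$ if at most $\Lambda n\ell^d$ of $X_1,\dots,X_t$ lie in the cell of $X_t$, and $w_t=0$ otherwise. The weight $K_t=w_tK(u_t)$ is $\mathcal G_t$-measurable. The estimator $\hat\theta=\hat\theta(x,h)$ maximises
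$$
L(\theta)=\sum_{t\le n:\,K_t>0}K_t\{Y_tz_t^T\theta-\phi(z_t^T\theta)\} \tag{2}
$$
over the open convex set on which all arguments of $\phi$ lie in $\Theta$. We estimate $\partial^\nu f(x)$ by $\hat f^{(\nu)}_h(x)=h^{-|\nu|}\hat\theta_\nu$, and write $\hat f_h$ when $\nu=0$.

The choice $\Lambda=\infty$ gives the *ordinary* estimator, which for $p=1$ solves the local likelihood equations of [15]. A finite $\Lambda$ gives the *capped* estimator.

## 3. UNIFORM CONSISTENCY

Let $A\subset\mathbb R^d$ be compact, and let $A^+=A+[-\delta_A,\delta_A]^d$ for some $\delta_A>0$. Bandwidths range over a nonrandom interval $\mathcal H_n=[\underline h_n,\bar h_n]$ with $\bar h_n\to0$. We take $n$ so large that $2\bar h_n\le\delta_A$. The letters $c,C$ denote positive nonrandom constants.

### 3.1 Assumptions

**A1** The process $(X_t)$ is strictly stationary. On $A^+$, $X_0$ has a density $g$ with $0<g_0\le g\le g_1<\infty$. There are $j_0\ge1$ and $g_2<\infty$ such that, for all $j\ge j_0$, the pair $(X_0,X_j)$ has a density at most $g_2$ on $A^+\times A^+$.

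**A2** The kernel $K:\mathbb R^d\to[0,1]$ is Lipschitz, vanishes outside $[-1,1]^d$, and is positive on $[-a,a]^d$, where $0<a<1$.

**A3** At least one of the following holds:

- (i) $(X_t)$ is α-mixing, and $n\underline h_n^d\ge n^\gamma$ for some $\gamma>0$ and all large $n$;
- (ii) $(X_t)$ is β-mixing, and $n\underline h_n^d/\log n\to\infty$.

**A4** The function $f$ is $p$ times continuously differentiable on a neighbourhood of $A^+$. Its derivatives of order $p$ are Hölder on $A^+$ with exponent $s-p\in(0,1]$.

**Remark 3.1.** Assumption A3 contains no rate of decay and involves only the covariates. For example, any function of a stationary aperiodic Harris recurrent chain is β-mixing [2]. Assumption A1 requires no smoothness of $g$ and no joint densities of order above two. The normalisation of $K$ is immaterial.

Model (1) is how we read the specification in Section 2 of [15], where $X_t$ summarises the past and the likelihood is conditional. Assumption A1 of that paper mentions conditioning on $X_t$ only. We do not treat that weaker specification, and Section 4.3 shows that the rate-free result fails under it.

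### 3.2 Theorems

We begin with the design. The first lemma says that α-mixing gives a small maximal correlation outside an exceptional event. This event does not depend on the variables being correlated.

**Lemma 3.1.** *Fix $q\ge1$ and $\rho>0$. For $t'\le t$ and $t''\ge t+q$ there are events $B_t(t',t'')\in\mathcal F_{t'}^{t''}$, increasing with the interval $[t',t'']$, with the following properties.*

*(a) The unions $B_t=\bigcup_{t',t''}B_t(t',t'')$ are the time shifts of $B_0$, and $P(B_0)\le16\alpha(q)/\rho$.*

*(b) If $U,V\ge0$ are bounded and measurable with respect to $\mathcal F_{t'}^t$ and $\mathcal F_{t+q}^{t''}$ respectively, then*
$$
E[UV1_{B_t(t',t'')^c}]\le EU\,EV+\rho\,(EU^2\,EV^2)^{1/2}.
$$

*Proof.* It suffices to construct the events for $t=0$ and shift them. If $\alpha(q)=0$, take them empty.

We use the following form of Grothendieck's theorem (Pisier [16, Section 2]). If $\Gamma$ is a bounded bilinear form on the real spaces $C(S^-)\times C(S^+)$, with $S^\pm$ compact, then there are probability measures $\mu^\pm$ on $S^\pm$ such that
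$$
|\Gamma(U,V)|\le2\|\Gamma\|\,\mu^-(U^2)^{1/2}\mu^+(V^2)^{1/2}.
$$
The algebras $L^\infty(\mathcal F_{-\infty}^0)$ and $L^\infty(\mathcal F_q^\infty)$ are isometrically isomorphic to such spaces, and covariance has norm at most $4\alpha(q)$. The resulting $\mu^\pm$ correspond to finitely additive probabilities that vanish on null sets.

By the decomposition of Yosida and Hewitt [21], $\mu^\pm$ is the sum of two nonnegative parts. The first has a density $\psi^\pm\ge0$ with $E\psi^\pm\le1$. The second vanishes outside each member of a sequence of events $F_j^\pm$ in the corresponding σ-field, with $P(F_j^\pm)\to0$. Apply the inequality to $U1_{(F_j^-)^c}$ and $V1_{(F_j^+)^c}$, and let $j\to\infty$. This gives
$$
|\operatorname{Cov}(U,V)|\le8\alpha(q)\{E(U^2\psi^-)\,E(V^2\psi^+)\}^{1/2}. \tag{3}
$$

Put $T=\rho/\{8\alpha(q)\}$ and
$$
G^-=\Big\{\max_{t'\le i\le0}E(\psi^-\mid\mathcal F_i^0)\le T\Big\},\qquad
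G^+=\Big\{\max_{q\le j\le t''}E(\psi^+\mid\mathcal F_q^j)\le T\Big\}.
$$
Define $B_0(t',t'')=(G^-\cap G^+)^c$. Doob's maximal inequality gives $P(B_0)\le2/T$, which is (a).

For (b), conditioning on $\mathcal F_{t'}^0$ shows that $E(U^21_{G^-}\psi^-)\le T\,EU^2$, and the same holds for $V$ and $G^+$. Now apply (3) to $U1_{G^-}$ and $V1_{G^+}$. □

The next lemma gives moments of every order. What matters is that the power of $k$ does not depend on the order.

**Lemma 3.2.** *Let $r,q,m_0\ge1$ be integers and $\rho_r=\frac12(16r)^{-r}$. Let $B_t$ be the events of Lemma 3.1 for $(q,\rho_r)$. Let $t_0<\dots<t_k$ satisfy $t_i-t_{i-1}\ge q$, and let $\xi_i\le1$ be $\mathcal F_{t_{i-1}+q}^{t_i}$-measurable. Suppose that*
$$
P\Big(\sum_{i\in I}\xi_i>0\Big)\le\rho_r\quad\text{for every interval }I\subset\{1,\dots,k\}\text{ with }|I|\ge m_0. \tag{4}
$$
*Then*
$$
E\Big(\sum_{i=1}^k\xi_i-6\sum_{i=1}^{k-1}1_{B_{t_i}}\Big)_+^{2r}\le(4m_0)^{2r}k^9. \tag{5}
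$$

*Proof.* Let $I=\{i,\dots,j\}$. A cut $l\in\{i,\dots,j-1\}$ splits it into $I'=\{i,\dots,l\}$ and $I''=\{l+1,\dots,j\}$. Call the cut *bad for $I$* if $B_{t_l}(t_{i-1}+q,t_j)$ occurs, and *good* otherwise. Let $\mathrm{bad}(I)$ be the number of bad cuts, and put
$$
D(I)=\Big(\sum_{m\in I}\xi_m-6\,\mathrm{bad}(I)\Big)_+.
$$
This variable is $\mathcal F_{t_{i-1}+q}^{t_j}$-measurable and is at most $|I|$. A cut that is bad for a subinterval is bad for $I$. Hence $D(I)\le D(I')+D(I'')$ for every cut.

The left side of (5) is at most $ED(\{1,\dots,k\})^{2r}$. We prove by induction on $|I|$ that
$$
ED(I)^{2r}\le(4m_0)^{2r}|I|^9.
$$
This is immediate if $|I|<4m_0$.

Otherwise, let $\mathcal C$ be the set of cuts for which both parts have size at least $|I|/4$. Then $|\mathcal C|\ge\lfloor|I|/2\rfloor\ge|I|/3$. If $D(I)>0$, then $\mathrm{bad}(I)<|I|/6$, so at least half of the cuts in $\mathcal C$ are good. Therefore
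$$
D(I)^{2r}\le\frac2{|\mathcal C|}\sum_{l\in\mathcal C}\{D(I')+D(I'')\}^{2r}\,1\{l\text{ is good for }I\}. \tag{6}
$$

For $x,y\ge0$,
$$
(x+y)^{2r}\le2(x^{2r}+y^{2r})+(16r)^rx^ry^r. \tag{7}
$$
To see this, assume $y\le x$. If $y\le x/(4r)$, the left side is at most $e^{1/2}x^{2r}$. Otherwise it is at most $4^rx^{2r}\le(16r)^rx^ry^r$.

Let $W=(4m_0)^{2r}(3|I|/4)^9$. For $l\in\mathcal C$, the induction hypothesis bounds $ED(I')^{2r}$ and $ED(I'')^{2r}$ by $W$. Both parts have size at least $m_0$, so (4) and the Cauchy–Schwarz inequality bound $ED(I')^r$ and $ED(I'')^r$ by $(\rho_rW)^{1/2}$. Lemma 3.1(b) now gives
$$
E[D(I')^rD(I'')^r\,1\{l\text{ is good for }I\}]\le2\rho_rW.
$$
By (6) and (7), $ED(I)^{2r}\le2(4W+W)=10W$. Since $10(3/4)^9<1$, the induction is complete. □

Write $\pi(Q)=P(X_0\in Q)$ and $N_n(Q)=\sum_{t=1}^n1\{X_t\in Q\}$. The first part of the next theorem says that no small set is asymptotically undersampled.

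**Theorem 3.1.** *Assume A1. For large $n$, let $\mathcal Q_n$ be a nonrandom family of at most $n$ Borel subsets of $A^+$, each satisfying $n\pi(Q)\ge M_n$.*

*(i) Suppose that $(X_t)$ is α-mixing and $M_n\ge n^\gamma$ for some $\gamma>0$, or that it is β-mixing and $M_n/\log n\to\infty$. Then*
$$
\liminf_{n\to\infty}\min_{Q\in\mathcal Q_n}\frac{N_n(Q)}{n\pi(Q)}\ge1\quad\text{a.s.}
$$

*(ii) Suppose that $\alpha(j)=O(j^{-b})$ and $M_n\ge n^\gamma$, where $b>0$ and $\gamma(b+1)>1$. Then*
$$
\limsup_{n\to\infty}\max_{Q\in\mathcal Q_n}\frac{N_n(Q)}{n\pi(Q)}\le C(b,\gamma)\quad\text{a.s.}
$$

*Proof.* (i) By decreasing $M_n$ and $\gamma$, we may assume $M_n\le\sqrt n$. Fix $\delta\in(0,1)$. The gap $q$ will be chosen below and will not depend on $n$. Put
$$
m=\lceil n/M_n\rceil,\qquad k=\lfloor n/(m+q)\rfloor-1.
$$
Then $m\pi(Q)\ge1$, $k\sim M_n$ and $km\sim n$.

For each offset $t_0\in\{0,\dots,m+q-1\}$, let $t_i=t_0+i(m+q)$, so that $t_k<n$. Define
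$$
\zeta_i=\min\Big\{1,\ \frac\delta{m\pi(Q)}\sum_{t=t_{i-1}+q+1}^{t_i}1\{X_t\in Q\}\Big\},\qquad1\le i\le k.
$$
By A1, the inner sum has second moment at most $C_1m^2\pi(Q)^2$, where $C_1=2j_0+g_2/g_0^2$. Since $\min(1,y)\ge y-y^2$ for $y\ge0$,
$$
E\zeta_i\ge\delta-C_1\delta^2. \tag{8}
$$

We claim that there are $q$ and a nonnegative stationary ergodic sequence $(e_t)$, with $Ee_0<\delta^2$, for which the following holds. Almost surely, for all large $n$, all offsets and all $Q\in\mathcal Q_n$,
$$
\sum_{i=1}^k(E\zeta_i-\zeta_i)\le2\delta^2k+\sum_{i=0}^{k-1}e_{t_i}. \tag{9}
$$
For large $n$ there are at most $n^2$ pairs $(t_0,Q)$.

In the α-mixing case, first choose $r$ with $\gamma(2r-9)\ge4$. Put $\xi_i=E\zeta_i-\zeta_i-\delta^2$. By Chebyshev's inequality,
$$
P\Big(\sum_{i\in I}\xi_i>0\Big)\le\delta^{-4}\{|I|^{-1}+4\alpha(q)\}.
$$
Choose $m_0$ and $q$ so large that (4) holds and $96\alpha(q)/\rho_r<\delta^2$. Take $e_t=6\cdot1_{B_t}$. By (5) and Markov's inequality, (9) fails for a given pair with probability $O(k^{9-2r})=O(n^{-4})$, uniformly over pairs. The Borel–Cantelli lemma proves the claim.

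In the β-mixing case, choose $q$ with $\beta(q)<\delta^2$, and take
$$
e_t=\sup_{G\in\mathcal F_{t+q}^\infty}|P(G\mid\mathcal F_{-\infty}^t)-P(G)|.
$$
Since $0\le\zeta_i\le1$, we have $E\zeta_i-E(\zeta_i\mid\mathcal F_{-\infty}^{t_{i-1}})\le e_{t_{i-1}}$. By the Azuma–Hoeffding inequality, (9) fails for a given pair with probability at most $\exp(-2\delta^4k)$. The claim follows because $k/\log n\to\infty$.

Different offsets use disjoint sets of times $t_i$. The ergodic theorem therefore gives, almost surely,
$$
\min_{t_0}\sum_{i=0}^{k-1}e_{t_i}\le\frac1{m+q}\sum_{t=0}^ne_t=k\{Ee_0+o(1)\},
$$
which is eventually at most $\delta^2k$. Use a minimising offset in (9) and apply (8). Simultaneously for all $Q\in\mathcal Q_n$,
$$
N_n(Q)\ge\frac{m\pi(Q)}\delta\sum_{i=1}^k\zeta_i\ge km\,\pi(Q)\{1-(C_1+3)\delta\}.
$$
Let $n\to\infty$, and then let $\delta\to0$ along a sequence.

(ii) Necessarily $\gamma\le1$. Let $n$ be a power of 2, and let $Q$ range over $\bigcup_{n/2<n'\le n}\mathcal Q_{n'}$. There are at most $n^2$ such sets, and each has $n\pi(Q)\ge n^\gamma$.

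Choose $\gamma'\in(1/(b+1),\gamma)$, and then $r$ with $2r(\gamma-\gamma')\ge12$. Put $q=\lceil n^{\gamma'}\rceil$ and $k=\lceil n/(2q)\rceil$. For $t_0\in\{-q,0\}$, let $t_i=t_0+2iq$ and
$$
\xi_i=\frac1q\sum_{t=t_{i-1}+q+1}^{t_i}1\{X_t\in Q\}-\frac{\pi(Q)}{\rho_r}.
$$
The two systems of blocks together cover $\{1,\dots,n\}$. Markov's inequality gives (4) with $m_0=1$.

The events $B_{t_i}$ do not depend on $Q$. Hence the probability that $\sum_i\xi_i>n^\gamma/q$ for some $(t_0,Q)$ is at most
$$
32k\alpha(q)/\rho_r+2n^24^{2r}k^9(q/n^\gamma)^{2r}=O\big(n^{1-\gamma'(b+1)}+n^{-1}\big).
$$
This is summable over powers of 2. Outside the exceptional event, for large $n$,
$$
N_n(Q)\le2\{kq\pi(Q)/\rho_r+n^\gamma\}\le2(\rho_r^{-1}+1)\,n\pi(Q).
$$
Finally, $N_{n'}(Q)\le N_n(Q)$ and $n\le2n'$. □

We turn to the likelihood. Choose $\lambda_0>0$ so that the closed $\lambda_0$-neighbourhood of $f(A^+)$ lies in $\Theta$. On that neighbourhood, let $0<\sigma_-\le\phi''\le\sigma_+$. By (1), on the event $\{X_t\in A^+\}$,
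$$
E(e^{\lambda\varepsilon_t}\mid\mathcal G_t)\le e^{\sigma_+\lambda^2/2},\qquad|\lambda|\le\lambda_0. \tag{10}
$$
Put $\tau=\lambda_0/(2\sqrt{d_p})$, so that $|v^Tz_t|\le\lambda_0/2$ whenever $|v|\le\tau$ and $K_t>0$. Define
$$
S=S(x,h)=\sum_{t=1}^nK_tz_t\varepsilon_t,\qquad H=H(x,h)=\sum_{t=1}^nK_tz_tz_t^T.
$$

The next bound uses the exponential supermartingale method for self-normalised sums (de la Peña, Lai and Shao [5]). It needs no upper bound on the local sample size.

**Theorem 3.2.** *Assume (1), A2, A4 and $\underline h_n\ge1/n$ for large $n$. There is a constant $C_2$ such that, almost surely, for all large $n$ and all $(x,h)\in A\times\mathcal H_n$,*
$$
\lambda_{\min}(H)\ge\tau^{-2}\log n\quad\Longrightarrow\quad S^TH^{-1}S\le C_2\log n.
$$

*Proof.* For $|v|\le\tau$, put $F(x,h,v)=v^TS-\sigma_+v^THv/2$. Successive conditioning in (10), together with $K_t^2\le K_t$, gives $Ee^{F(x,h,v)}\le1$.

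Split $\mathcal H_n$ into $O(\log n)$ intervals on which $\ell(h)$ is constant. On each of them, $w_t$ does not depend on $(x,h)$. By (10) and the Borel–Cantelli lemma, eventually $|\varepsilon_t|\le n$ for all $t\le n$ with $X_t\in A^+$. The functions $Kz$ and $Kzz^T$ are bounded and Lipschitz, and $h\ge1/n$. Thus, on each piece, $F$ is Lipschitz in $(x,h,v)$ with constant $Cn^4$.

Take a nonrandom $n^{-5}$-net of each piece. The total number of net points is polynomial in $n$. Markov's inequality, a union bound and the Borel–Cantelli lemma give a constant $C_3$ such that eventually $\sup F\le C_3\log n$.

If $S\ne0$, take $v=(\log n)^{1/2}H^{-1}S/(S^TH^{-1}S)^{1/2}$. Then $v^THv=\log n$, and the eigenvalue condition gives $|v|\le\tau$. Hence
$$
(S^TH^{-1}S)^{1/2}\le(C_3+\sigma_+/2)(\log n)^{1/2}.\qquad\square
$$

A deterministic lemma converts this into a bound for the estimator.

**Lemma 3.3.** *Assume A2 and A4. Fix $(x,h)\in A\times\mathcal H_n$ with $H$ positive definite, and fix $\theta^*\in\mathbb R^{d_p}$. Put $R_t=f(X_t)-z_t^T\theta^*$ and*
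$$
\mathcal B=\sup_{\sigma_1,\dots,\sigma_n\in[\sigma_-,\sigma_+]}\Big|\Big(\sum_tK_t\sigma_tz_tz_t^T\Big)^{-1}\sum_tK_t\sigma_tz_tR_t\Big|,\qquad
\mathcal E=\frac1{\sigma_-}\Big\{\frac{S^TH^{-1}S}{\lambda_{\min}(H)}\Big\}^{1/2}+\mathcal B.
$$
*Then*
$$
\mathcal B^2\le\frac{\sigma_+\sum_tK_tR_t^2}{\sigma_-\lambda_{\min}(H)}. \tag{11}
$$
*If $\mathcal E\le\tau$, and $|R_t|\le\lambda_0/2$ whenever $K_t>0$, then (2) has a unique maximiser, and $|\hat\theta-\theta^*|\le\mathcal E$.*

*Proof.* The vector in the definition of $\mathcal B$ is a weighted least squares coefficient. Its fitted values have weighted norm at most that of $(R_t)$, which gives (11).

For $|\Delta|\le\tau$ and $K_t>0$, let
$$
\sigma_t(\Delta)=\int_0^1\phi''\{f(X_t)+y(z_t^T\Delta-R_t)\}\,dy\in[\sigma_-,\sigma_+].
$$
Put
$$
H_\Delta=\sum_tK_t\sigma_t(\Delta)z_tz_t^T,\qquad
\Psi(\Delta)=H_\Delta^{-1}\Big\{S+\sum_tK_t\sigma_t(\Delta)z_tR_t\Big\}.
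$$
Then $\nabla L(\theta^*+\Delta)=H_\Delta\{\Psi(\Delta)-\Delta\}$. Since $H_\Delta\succeq\sigma_-H$,
$$
|H_\Delta^{-1}S|^2\le\frac{S^TH_\Delta^{-1}S}{\lambda_{\min}(H_\Delta)}\le\frac{S^TH^{-1}S}{\sigma_-^2\lambda_{\min}(H)}.
$$
Thus $\Psi$ is continuous and $|\Psi|\le\mathcal E\le\tau$. Brouwer's theorem gives a fixed point $\Delta$, and $|\Delta|\le\mathcal E$. The point $\theta^*+\Delta$ is a critical point of the strictly concave function $L$, so it is the unique maximiser. □

We can now prove the main result.

**Theorem 3.3.** *Assume (1) and A1–A4, together with one of the following:*

- *(a) $\Lambda<\infty$;*
- *(b) $\Lambda=\infty$, and either $d=1$ or $p=0$;*
- *(c) $\Lambda=\infty$, $\alpha(j)=O(j^{-b})$ for some $b>0$, and A3(i) holds with $\gamma(b+1)>1$.*

*Then there is a constant $C$ such that, almost surely, for all large $n$, the estimator exists and is unique for every $(x,h)\in A\times\mathcal H_n$, and*
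$$
\max_{|\nu|\le p}\ \sup_{x\in A}\ h^{|\nu|}\big|\hat f_h^{(\nu)}(x)-\partial^\nu f(x)\big|\le C\Big\{\Big(\frac{\log n}{nh^d}\Big)^{1/2}+h^s\Big\}\quad\text{for all }h\in\mathcal H_n. \tag{12}
$$
*In cases (a) and (b), $C$ does not depend on the mixing coefficients.*

*Proof.* Let $\mathcal Q_n$ consist of the cells contained in $A^+$, for all $h\in\mathcal H_n$. It has $O(\underline h_n^{-d})=o(n)$ members, and each satisfies $n\pi(Q)\ge g_0(\kappa/2)^dn\underline h_n^d$. Theorem 3.1(i) applies, after a slight decrease of $\gamma$ under A3(i). Hence, almost surely for large $n$, every such cell contains at least $\frac12\min(g_0,\Lambda)n\ell^d$ observations with $w_t=1$.

We first bound $H$ from below. For a unit vector $v$, let $P_v(u)=v^Tz(u)$, and let $\|P_v\|$ be its maximum modulus on $[-a,a]^d$. Equivalence of norms gives $\|P_v\|\ge c$. Markov's inequality for polynomials bounds each partial derivative on this cube by $p^2\|P_v\|/a$.

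Take a subcube of side $2\kappa$ that contains a point of maximum modulus. By the choice of $\kappa$, we have $|P_v|\ge\|P_v\|/2$ throughout it. Its image under $u\mapsto x+hu$ has side at least $2\ell$, so it contains a cell. Summing over that cell alone gives, uniformly in $(x,h)$,
$$
\lambda_{\min}(H)\ge c\,nh^d. \tag{13}
$$
By A3 and Theorem 3.2, the first term of $\mathcal E$ is at most $C\{\log n/(nh^d)\}^{1/2}$.

Now take $\theta^*=(h^{|\nu|}\partial^\nu f(x))_{|\nu|\le p}$. Then $R_t=R(u_t)$, where $R(u)=f(x+hu)-z(u)^T\theta^*$. By A4, the function $R$ and its derivatives up to order $p$ are bounded by $Ch^s$ on $[-1,1]^d$. We show that $\mathcal B\le Ch^s$.

The cells meeting $x+h[-1,1]^d$ lie in $A^+$ and have total volume at most $(4h)^d$. In case (a), the cap gives $\sum_tK_t\le\Lambda4^dnh^d$. In case (c), Theorem 3.1(ii) gives $\sum_tK_t\le Cnh^d$. In both cases, (11) and (13) yield $\mathcal B\le Ch^s$.

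In case (b) with $p=0$, the coefficient defining $\mathcal B$ is a weighted mean of the $R_t$, so the bound is immediate.

In case (b) with $d=1$, we use Jacobi's representation of least squares, a consequence of Cramer's rule and the Cauchy–Binet formula (see Ben-Tal and Teboulle [1]). It says that a full-rank weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems. Here those solutions are the coefficient vectors of polynomials interpolating $R$ at $p+1$ distinct points of $[-1,1]$. A divided difference of order $j\le p$ is a value of $R^{(j)}/j!$. Newton's formula therefore bounds all these coefficient vectors by $Ch^s$, whatever the nodes. Again $\mathcal B\le Ch^s$.

Thus $\mathcal E$ and $\max_{K_t>0}|R_t|$ tend to zero uniformly, and Lemma 3.3 gives (12). □

**Corollary 3.1.** *Under the assumptions of Theorem 3.3, let $h\in\mathcal H_n$ be any bandwidth, possibly data-dependent, that is almost surely of exact order $(\log n/n)^{1/(2s+d)}$. Then, almost surely,*
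$$
\sup_{x\in A}|\hat f_h(x)-f(x)|+\sup_{x\in A}|\phi'(\hat f_h(x))-\phi'(f(x))|=O\{(\log n/n)^{s/(2s+d)}\}.
$$

*Proof.* Apply (12), and use that $\phi'$ is Lipschitz near $f(A^+)$. □

This is the rate that Stone [18] showed to be optimal for independent data. The second term covers the fitted conditional means used in forecasting.

**Remark 3.2.** The conditions of [15] include $\beta(j)=O(j^{-b})$ and a sequence $s_n=o((nh^d)^{1/2})$ with $ns_n^{-b}\to0$. They force $nh^d\ge n^{2/b}$ for large $n$. Since $2/b>1/(b+1)$, they imply the mixing and bandwidth conditions of case (c), even when β is replaced by α. For $p=1$, $s=2$ and the bandwidth of Corollary 3.1, case (c) requires only $b>d/4$.

**Remark 3.3.** The proofs use the response distribution only through (10). They therefore cover quasi-likelihood fitting with a correct conditional mean and uniformly conditionally subexponential errors. The mixing coefficients do affect the random sample size from which (12) holds.

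## 4. EXAMPLES

Throughout this section, $A=[1/4,3/4]^d$, $A^+=[1/8,7/8]^d$, $p=1$, $s=2$, and $K$ satisfies A2. We identify $[0,1)^d$ with the torus.

### 4.1 The logarithm is necessary

Let the $X_t$ be independent and uniform. Take the unit-variance Gaussian family, $f=0$, $\Lambda=\infty$ and $h=n^{-1/(d+4)}$. Choose at least $ch^{-d}$ points of $A$ with disjoint kernel windows. With probability tending to one, each window has a nonsingular $H$ and contains at most $Cnh^d$ observations.

Given the design, the estimates at these points are independent centred normal variables. Each is a linear combination of responses with coefficients summing to one, so its variance is at least $1/(Cnh^d)$. Their maximum therefore exceeds $c\{\log n/(nh^d)\}^{1/2}$ with probability tending to one.

Here $h^2=(nh^d)^{-1/2}$. Thus the solution of the local likelihood equations does not have the uniform rate $O_P((nh^d)^{-1/2}+h^2)$ stated in Theorem 3.4 of [15].

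### 4.2 The ordinary estimator in dimension two or more

**Proposition 4.1.** *Let $d\ge2$, $0<b<d/4$, $\Lambda=\infty$ and $h=(\log n/n)^{1/(d+4)}$. For every family of Section 2, there are a quadratic $f$, a process satisfying (1) and A1 with $\beta(j)=O(j^{-b})$, and constants $c,\epsilon>0$ with the following property. With probability tending to one along $n=2^k$, there is an $x\in A$ at which the estimator exists and*
$$
|\hat f_h(x)-f(x)|\ge c\,n^\epsilon h^2.
$$

*Proof.* The process will occasionally place many observations near a slightly curved surface. Choose $0<\epsilon<2/(d+4)$ with $\{4/(d+4)+11\epsilon\}(1+b)<1$. Let $n_k=2^k$, let $h_k$ be the corresponding bandwidth, and put
$$
M_k=n_kh_k^d,\qquad\eta_k=n_k^{-\epsilon},\qquad T_k=\lceil M_k\eta_k^{-11}\rceil,\qquad\omega_k=k/n_k.
$$
Then $\sum_k\omega_kT_k^{1+b}<\infty$. We use only $k\ge k_0$, with $k_0$ so large that $h_k,\eta_k<1/4$.

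*Construction.* Independently for each integer time and each $k$, an episode of type $k$ starts with probability $\omega_k$. It lasts $T_k$ steps and has an independent uniform centre. Almost surely, each time is covered by finitely many episodes. If there are any, the time is governed by the one of highest type, with ties resolved in favour of the latest start.

A time $t$ governed by an episode of type $k$ with centre $x^*$ is declared *special* with probability $\eta_k^7$, using an independent coin. At a special time set
$$
X_t=x^*+h_k\big(V_{t1},\ a/2+\eta_kV_{t1}^2+\eta_k^2V_{t2},\ V_{t3},\dots,V_{td}\big)\pmod1,
$$
where the $V_t$ are independent and uniform on $[-a,a]^d$. The vector multiplying $h_k$ lies in $[-a,a]^d$. At all other times, $X_t$ is an independent uniform variable.

Take $f(x)=\vartheta_0+\vartheta_1x_1^2$, where $\vartheta_1>0$ and $[\vartheta_0,\vartheta_0+\vartheta_1]\subset\Theta$. Given the whole design, generate the responses independently with parameters $f(X_t)$. Then (1) holds.

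*Densities.* The design is stationary with uniform marginals. Given the starts and coins, two observations are independent and uniform unless both are special in the same episode. For type $k$, that exception has probability at most $\omega_kT_k\eta_k^{14}$, and the conditional pair density is then at most $Ch_k^{-d}\eta_k^{-2}$. Every pair density is therefore bounded by $1+C\sum_kk\eta_k<\infty$. Thus A1 holds.

*Mixing.* Rebuild the process at positive times, ignoring episodes that start at times $\le0$. The new process is independent of $\mathcal F_{-\infty}^0$. It agrees with the original from time $j$ onwards unless some episode covers both $0$ and $j$. Hence
$$
\beta(j)\le2\sum_{k:T_k>j}\omega_kT_k=O(j^{-b}). \tag{14}
$$

*The crowded window.* Take $n=n_k$, and drop the subscript from $h_k,M_k,\eta_k$. Consider the first episode of type $k$ that starts at a positive time and has centre $x^*\in A$. With probability tending to one it lies within $[1,n]$, since $n\omega_k\to\infty$ and $T_k=o(n)$.

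Given its starting time, the other start probabilities are no larger than their unconditional values. So the probability that it meets another episode of type at least $k$ is at most $2\sum_{j\ge k}\omega_jT_j\to0$. Its number of special times is therefore $(1+o_P(1))M\eta^{-4}$.

The centre $x^*$ is uniform on $A$ and is independent of the observations that are not special in this episode. The number of those observations with $t\le n$ in $x^*+h[-1,1]^d$ has mean at most $4^dM$.

*The fit at $x^*$.* For the special observations of this episode, a linear map of norm at most $C/\eta$ sends $z_t$ to
$$
(1,\ V_{t1},\ V_{t1}^2+\eta V_{t2},\ V_{t3},\dots,V_{td})^T.
$$
The empirical second moment matrix of these vectors converges in probability to a positive definite matrix. Thus, with probability tending to one,
$$
\lambda_{\min}(H)\ge c\,(M\eta^{-4})\,\eta^2=cM\eta^{-2}.
$$

Define $\theta^*$ by
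$$
z(u)^T\theta^*=f(x^*)+h\nabla f(x^*)^Tu+\vartheta_1h^2(u_2-a/2)/\eta.
$$
Then $R_t=\vartheta_1h^2\{u_{t1}^2-(u_{t2}-a/2)/\eta\}$. This is $O(h^2\eta)$ at the special observations of the episode, and $O(h^2/\eta)=o(1)$ elsewhere in the window. Consequently $\sum_tK_tR_t^2=O_P(Mh^4\eta^{-2})$.

Theorem 3.2 and (11) give $\mathcal E=O_P(h^2)$. By Lemma 3.3, the estimator exists with probability tending to one, and
$$
\hat f_h(x^*)-f(x^*)=-\frac{\vartheta_1a}2\,n^\epsilon h^2+O_P(h^2).\qquad\square
$$

Together with Theorem 3.3(c), this identifies $d/4$ as the critical exponent for the ordinary local linear estimator at this bandwidth, under either mixing coefficient. On the same process, the capped estimator has uniform error $O(h^2)$ almost surely.

### 4.3 Mixing and conditioning on the past are both needed

First, ergodicity cannot replace mixing. Given any $h_n\to0$, choose increasing $n_k$ with $h_{n_k}<1/4$ and $\sum_k(2h_{n_k})^d\le1/2$. Let $(x_k(t))_t$, $k\ge1$, be independent stationary chains on the torus. At each step, the $k$th chain is redrawn uniformly with probability $1/(2n_k)$ and otherwise stays fixed. Given these chains, draw the $X_t$ independently and uniformly outside
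$$
\bigcup_k\{x_k(t)+h_{n_k}[-1,1]^d\}.
$$

The marginals are uniform by translation invariance, and the pair densities are at most 4. The process is a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic. Yet with probability at least $2^{-d-1}$, the point $x_k(1)$ lies in $A$ and does not move up to time $n_k$. Its kernel window is then empty at sample size $n_k$, so the estimator is not uniquely defined there.

Second, (1) cannot be weakened to conditioning on $X_t$ alone. Let $d=1$, $\Lambda=\infty$ and $h=(\log n/n)^{1/5}$, with independent uniform covariates. Independently of them, generate episodes as in Section 4.2, now with $\omega_k=k2^{-k}$ and $T_k=\lceil2^k/k^3\rceil$ for $k\ge4$. Give each episode an independent standard normal mark. Let $Y_t$ be the mark of the governing episode, or a fresh standard normal variable if there is none.

Then $Y_t\mid X_t$ is standard normal, so $f=0$. Since $\sum_k\omega_kT_k<\infty$, the coupling used for (14) shows that $(X_t,Y_t)$ is β-mixing.

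At $n=2^k$, with probability tending to one, the first episode of type $k$ starting at a positive time lies in $[1,n]$ and governs all its times. Fix $x\in A$, and let $\Sigma=\int Kzz^T$. By Chebyshev's inequality, $H/(nh)\to\Sigma$ in probability. Likewise, the sum of $K_tz_t/(T_kh)$ over the episode tends to the first column of $\Sigma$. The coefficient of the episode's mark in $\hat f_h(x)$ is therefore $(1+o_P(1))T_k/n$.

Given the design and the episode starts, $\hat f_h(x)$ is thus centred normal with standard deviation at least $(1+o_P(1))k^{-3}$. No polynomial rate of convergence holds.

## 5. CONCLUSION

In a correctly specified conditional exponential family, under the density bounds A1, arbitrarily slow strong mixing of the covariates is compatible with the optimal almost sure uniform rate. The ordinary local likelihood estimator attains this rate in one dimension, and the capped estimator attains it in every dimension. For $d\ge2$, ordinary local linear fitting at the optimal bandwidth is guaranteed to attain it when the polynomial mixing exponent exceeds $d/4$, and can fail below that value. We have not settled the boundary case $b=d/4$, or whether the polynomial growth of $nh^d$ in A3(i) can be relaxed.
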